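\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\Lev}{\mathcal L}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Multiobjective Balanced Gradient Flow:\\ Convergence from One Objective at One Instant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Yin's main result on the multiobjective balanced gradient flow: trajectories exist, they converge to weak Pareto points with merit rate $O(1/t)$ for convex objectives, and they satisfy an $O(1/\sqrt t)$ stationarity bound without convexity. The whole convex case follows from the gradient inequality for a single objective at a single instant. No Lipschitz hypothesis is needed, the constant in the convex rate is optimal, and the same inequality improves $O(1/t)$ to $o(1/t)$.
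\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m:\R^n\to\R$ be continuously differentiable. For the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n} f(x)=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}
\end{equation}
Yin \cite{Yin} introduced the \emph{multiobjective balanced gradient flow}
\begin{equation}\label{MBGF}
\dot x(t)+\proj_{C_\alpha(x(t),t)}(0)=0,\qquad
C_\alpha(x,t)=\conv\Big\{\frac{\nabla f_i(x)}{\alpha_i(x,t)}\ \Big|\ i=1,\dots,m\Big\}, \tag{MBGF}
\end{equation}
where the weights $\alpha_i$ are positive. The main result of \cite{Yin} is that, for convex objectives, every trajectory converges to a weak Pareto point and its merit value is $O(1/t)$ (Theorems 3.4 and 3.5 there). We prove it as Theorem~\ref{thm:main}. We also prove the two other results announced in the abstract of \cite{Yin}, global existence and the non-convex rate. The strongly convex, accelerated and discrete variants are not treated here.

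\subsection{Gradient Methods for Multiobjective Optimization}
The steepest descent method of Fliege and Svaiter \cite{FS} moves against the shortest convex combination of the gradients. Katrutsa et al.\ \cite{Kat} normalize the gradients first, so that a small one does not slow the method down. This motivates the weights $\alpha_i=\|\nabla f_i\|+\eta$ with $\eta\ge0$. For convex objectives, Fliege, Vaz and Vicente \cite{FVV} obtained the rate $O(1/k)$ for steepest descent by summing a distance inequality and averaging the multipliers of all iterations. Tanabe et al.\ \cite{TFY1} proved such a rate for the merit function used below.

\subsection{Multiobjective Gradient Flows}
The case $\alpha_i\equiv1$ was studied by Attouch and Goudou \cite{AG} and by Attouch, Garrigos and Goudou \cite{AGG}, who established existence, descent and convergence of trajectories. For general weights, the proof in \cite{Yin} has three stages. Existence is obtained from Hausdorff distance estimates, a theorem on differential inclusions, Zorn's lemma and Gronwall's inequality. The rate is obtained from $m$ time-weighted Lyapunov functions and a lemma of Sonntag and Peitz on differentiating their minimum. Convergence requires a second differential inequality, Opial's lemma and the lower semicontinuity of the merit function.

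The shortest earlier argument that we know is that of Nguyen et al.\ \cite[Theorem 3.5]{Ng}, for the unweighted flow in Wasserstein space. They show that the smallest objective gap is monotone, bound it at all times by the rate of decrease of a squared distance, integrate, and reduce the merit function to the Pareto front by a further lemma. That theorem covers neither variable weights nor convergence of the trajectory.

Our starting point is that the merit function is a \emph{minimum} over the objectives, so one good objective suffices. Since all objectives decrease, it suffices that this objective was good at one earlier instant. The mean value theorem supplies the instant, and a vertex of $C_\alpha$ supplies the objective. No multiplier or minimum has to be followed in time, and the weights enter only through one positive number.

The outcome, Lemma~\ref{lem:key}, is a weighted form of the estimates of \cite{FVV,TFY1,Ng} between two arbitrary times. For the unweighted rate alone it saves little over \cite{Ng}. Its advantage is that it also does the work of the third stage above, so that the entire convex theorem rests on one chain of inequalities.

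Several ingredients are borrowed. Selecting one good instant is the best-iterate device of subgradient methods \cite[Section 3.2]{Nes}. Measuring the distance to a cluster point is the usual Fej\'er argument \cite[Chapter 5]{BC}. Lemmas~\ref{lem:proj} and~\ref{lem:descent} and the use of Peano's theorem are known from \cite{AG,AGG,Yin}; both lemmas are proved below. Peano's theorem is the only result beyond elementary analysis that we quote, and it is used only for existence.

\section{Preliminary}
\subsection{Notation}
Inequalities between vectors are componentwise. We write $\proj_C(0)$ for the point of least Euclidean norm in a nonempty closed convex set $C$, and put
\[
g_i(x,t)=\frac{\nabla f_i(x)}{\alpha_i(x,t)},\qquad \Lev(x)=\{z\in\R^n\mid f(z)\le f(x)\}.
\]

\subsection{Pareto optimality and merit function}
A point $x$ is a \emph{weak Pareto point} of \eqref{MOP} if no $z$ satisfies $f(z)<f(x)$. The merit function of Tanabe et al.\ \cite{TFY2} is
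\begin{equation}\label{merit}
u_0(x)=\sup_{z\in\R^n}\min_i\big(f_i(x)-f_i(z)\big)=\sup_{z\in\Lev(x)}\min_i\big(f_i(x)-f_i(z)\big).
\end{equation}
The suprema agree because the minimum is zero at $z=x$ and negative outside $\Lev(x)$. By definition, $u_0\ge0$, the zeros of $u_0$ are the weak Pareto points, and $f(y)\le f(x)$ implies $u_0(y)\le u_0(x)$.

\subsection{Properties of the projection}
\begin{lem}\label{lem:proj}
The point $p=\proj_{\conv\{a_1,\dots,a_m\}}(0)$ satisfies $\langle a_i,p\rangle\ge\|p\|^2$ for every $i$, and depends continuously on $(a_1,\dots,a_m)$.
\end{lem}
\begin{proof}
On $[0,1]$ the function $\lambda\mapsto\|p+\lambda(a_i-p)\|^2$ is least at $0$. Its derivative there is thus nonnegative, which is the first claim.

Let $q$ be the corresponding point for $b_1,\dots,b_m$, where $\|a_i-b_i\|\le\varepsilon$. Then $\langle b_i,p\rangle\ge\|p\|^2-\varepsilon\|p\|$ for all $i$, so $\langle q,p\rangle\ge\|p\|^2-\varepsilon\|p\|$. Adding the symmetric inequality gives
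$\|p-q\|^2\le\varepsilon(\|p\|+\|q\|)\le\varepsilon(2\|a_1\|+\varepsilon)$.
\end{proof}

\subsection{Assumptions}
Throughout, $f_i\in C^1(\R^n)$, $\alpha_i:\R^n\times[0,\infty)\to(0,\infty)$, and $x_0$ is the initial point. Each theorem names those of the following conditions that it needs.
\begin{assum}\label{A}
$\alpha_i\ge\alpha_{\min}>0$ for all $i$.
\end{assum}
\begin{assum}\label{B}
Each $\alpha_i$ is continuous, and $\|\nabla f_i\|\le M$ on $\R^n$.
\end{assum}
\begin{assum}\label{C}
$\Lev(x_0)$ is bounded, and $\alpha_i\le\alpha_{\max}$ on $\Lev(x_0)\times[0,\infty)$ for all $i$.
\end{assum}
All three are among the standing hypotheses of \cite{Yin}, which also requires $\nabla f_i$ and $\alpha_i$ to be Lipschitz.

\section{Balanced gradient flow}
A \emph{trajectory} is a locally absolutely continuous curve $x:[0,\infty)\to\R^n$ that solves
\begin{equation}\label{CP}
\dot x(t)=-\proj_{C_\alpha(x(t),t)}(0)\quad\text{for almost every }t,\qquad x(0)=x_0. \tag{CP}
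\end{equation}

\subsection{Existence for (CP)}
\begin{thm}\label{thm:exist}
Under Assumptions \ref{A} and \ref{B}, a trajectory exists for every $x_0$.
\end{thm}
\begin{proof}
Peano's theorem \cite[Chapter II, Theorem 2.1]{Har} says that if $V:\R^n\times[a,b]\to\R^n$ is continuous and bounded, then $\dot x=V(x,t)$ has a $C^1$ solution on all of $[a,b]$ with any prescribed value at $a$. The field in \eqref{CP} is continuous by Lemma~\ref{lem:proj} and bounded by $M/\alpha_{\min}$. Apply the theorem on $[0,1],[1,2],\dots$ in turn.
\end{proof}

\begin{lem}\label{lem:descent}
Along any trajectory, for every $i$ and almost every $t$,
\begin{equation}\label{descent}
\frac{d}{dt}f_i(x(t))\le-\alpha_i(x(t),t)\|\dot x(t)\|^2.
\end{equation}
Hence each $f_i(x(t))$ is nonincreasing, and $x(t)\in\Lev(x(t))\subseteq\Lev(x_0)$.
\end{lem}
\begin{proof}
The function $f_i\circ x$ is locally absolutely continuous with derivative $\alpha_i\langle g_i,\dot x\rangle$. Apply Lemma~\ref{lem:proj} with $p=-\dot x(t)$.
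\end{proof}

\subsection{Convergence analysis in the convex case}
\begin{lem}\label{lem:key}
Let the $f_i$ be convex, and let $x$ be a trajectory along which all $\alpha_i\le\alpha_{\max}$. For $0\le s<t$ and $z\in\Lev(x(t))$,
\begin{equation}\label{key}
0\le\min_i\big(f_i(x(t))-f_i(z)\big)\le\alpha_{\max}\,\frac{\|x(s)-z\|^2-\|x(t)-z\|^2}{2(t-s)}.
\end{equation}
\end{lem}
\begin{proof}
The fraction $Q$ on the right is the mean value of $\langle-\dot x,x-z\rangle$ on $[s,t]$. So there is an instant $\tau\in(s,t)$ at which \eqref{CP} holds and $\langle-\dot x(\tau),x(\tau)-z\rangle\le Q$. Since $-\dot x(\tau)$ is a convex combination of the $g_i(x(\tau),\tau)$, some index $j$ satisfies $\langle g_j(x(\tau),\tau),x(\tau)-z\rangle\le Q$. By the choice of $z$, descent and convexity,
\[
0\le f_j(x(t))-f_j(z)\le f_j(x(\tau))-f_j(z)\le\langle\nabla f_j(x(\tau)),x(\tau)-z\rangle\le\alpha_j(x(\tau),\tau)\,Q .
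\]
Thus $Q\ge0$, and the last term is at most $\alpha_{\max}Q$.
\end{proof}

\begin{thm}\label{thm:main}
Let the $f_i$ be convex and let Assumption \ref{C} hold. Then every trajectory converges to a weak Pareto point of \eqref{MOP}, and for $t>0$,
\begin{equation}\label{rate}
u_0(x(t))\le\frac{R^2\alpha_{\max}}{t}
\end{equation}
whenever $\frac12\|x_0-z\|^2\le R^2$ for all $z\in\Lev(x(t))$. In particular, $R^2=D^2/2$ works for all $t$, where $D=\max_{z\in\Lev(x_0)}\|x_0-z\|$.
\end{thm}
\begin{proof}
Taking $s=0$ in \eqref{key} and the supremum over $z$ gives \eqref{rate}.

The trajectory lies in the bounded set $\Lev(x_0)$, so $x(t_k)\to x^\infty$ for some $t_k\to\infty$. By descent, $f(x^\infty)\le f(x(t))$ for all $t$. Hence \eqref{key} applies with $z=x^\infty$ and shows that $\|x(t)-x^\infty\|$ is nonincreasing, so $x(t)\to x^\infty$. Finally, $u_0(x^\infty)\le u_0(x(t))\to0$, so $x^\infty$ is a weak Pareto point.
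\end{proof}

\begin{coro}
Under the same hypotheses, $u_0(x(t))=o(1/t)$.
\end{coro}
\begin{proof}
Take $s=t/2$ in \eqref{key} and factor the difference of squares:
\[
t\,u_0(x(t))\le2\alpha_{\max}\operatorname{diam}(\Lev(x_0))\,\|x(t/2)-x(t)\|\to0.\qedhere
\]
\end{proof}
Little-$o$ merit rates are known for other methods; see \cite{WWH} for regularized Newton steps.

\begin{rem}\label{rem:R}
The condition on $R$ in Theorem~\ref{thm:main} is exactly the property of $R$ used in \cite[(23)]{Yin}. The line after that display sets $R=\sup_{z\in\Lev(x(t))}\|z\|$, which need not have this property. Section~\ref{sec:sharp} shows that \eqref{rate} can fail with that value, and even with the larger value $R_0=\max_{z\in\Lev(x_0)}\|z\|$. Since $D\le2R_0$, Theorem~\ref{thm:main} gives $u_0(x(t))\le2R_0^2\alpha_{\max}/t$, and the factor $2$ is best possible.
\end{rem}

\subsection{Convergence analysis in the non-convex case}
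\begin{thm}\label{thm:nonconvex}
Under Assumption \ref{A}, every trajectory satisfies, for $t>0$,
\[
\inf_{s\in[0,t]}\big\|\proj_{C_\alpha(x(s),s)}(0)\big\|\le\sqrt{\frac{\min_i\big(f_i(x_0)-\inf f_i\big)}{\alpha_{\min}\,t}}.
\]
The infimum is attained if the weights are continuous.
\end{thm}
\begin{proof}
Integrating \eqref{descent} gives $\alpha_{\min}\int_0^t\|\dot x\|^2\,ds\le f_i(x_0)-\inf f_i$ for each $i$, and the bound follows. Attainment follows from Lemma~\ref{lem:proj}.
\end{proof}
This is the standard argument, also used in \cite{Yin}. For $\alpha_i=\|\nabla f_i\|+\eta$ with $\eta>0$, taking $\alpha_{\min}=\eta$ gives \cite[Theorem 3.8]{Yin}.

\begin{rem}[The case $\eta=0$]
Suppose that $\Lev(x_0)$ is bounded. Let $\alpha_i=\|\nabla f_i\|$ where this is nonzero, and give $\alpha_i$ a fixed positive value elsewhere, so that $g_i=0$ there. Theorem~\ref{thm:main} applies to every trajectory, since it needs neither continuity of the weights nor a lower bound on them.

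Without convexity, suppose that the gradients have no common zero, so that $\kappa=\min_{\Lev(x_0)}\max_i\|\nabla f_i\|>0$. Summing \eqref{descent} over $i$ and integrating gives
\[
\inf_{s\in[0,t]}\big\|\proj_{C_\alpha(x(s),s)}(0)\big\|^2\le\frac1{\kappa t}\sum_i\big(f_i(x_0)-\inf f_i\big).
\]
This is the rate of \cite[Theorem 3.9]{Yin} with a corrected constant. The version printed there has $\min_i$ in place of $\sum_i$ and a supremum over $\Lev(x_0)$ in the definition of $\kappa$. It fails for $f_1=\varepsilon\sqrt{1+x^2}$, $f_2=\sqrt{1+(x-1)^2}$, $x_0=3$ and $t=1$: the left side equals $1$, while that bound is $O(\varepsilon)$.
\end{rem}

\section{Optimality of the constant}\label{sec:sharp}
The proofs above do not depend on this section, which justifies Remark~\ref{rem:R}.

\begin{thm}
Let $m\ge2$ and $0<\beta<\frac{m-1}{m+1}$. There are nonnegative convex functions $f_1,\dots,f_m$ on $\R^2$ with bounded level sets and bounded Lipschitz gradients, Lipschitz weights with $0<\alpha_{\min}\le\alpha_i\le\alpha_{\max}=1$, a trajectory $x$ and a time $T>0$ such that
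\[
u_0(x(T))\ge\beta\,\frac{2R_0^2}{T}\ge\beta\,\frac{D^2}{2T}.
\]
\end{thm}
\begin{proof}
Let $0<\varepsilon<1/(m+2)$ and $\gamma=1-(m+2)\varepsilon$. The functions
\[
\varphi_i(p,q)=\max\big\{p/i,\ -p/\varepsilon,\ \gamma|q|/\varepsilon+\varepsilon p\big\}
\]
are convex, Lipschitz, nonnegative and coercive, and vanish at the origin. On the segment $\Sigma=[1,m+1]\times\{\varepsilon\}$, the second entry is negative and the third lies in $[\gamma,1-\varepsilon]$. Let $f_i$ be the convolution of $\varphi_i$ with a smooth even probability density supported sufficiently close to $0$. Then $f_i$ has the required regularity, $\varphi_i\le f_i\le\varphi_i+\varepsilon$, and
\[
f_i\ge\gamma\ \text{ and }\ \partial_pf_i\ge\varepsilon\ \text{ on }\Sigma,\qquad f_i=p/i\ \text{ near }[i,m+1]\times\{\varepsilon\}.
\]

Put $T=(m^2-1)/2$. For $t\in[0,T]$ define
\[
p(t)=1+\sqrt{m^2-2t},\qquad x(t)=(p(t),\varepsilon)\in\Sigma,\qquad c(t)=-\dot p(t)=\frac1{p(t)-1}\le1,
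\]
and $\alpha_i(t)=\min\{1,\partial_pf_i(x(t))/c(t)\}$. Keep the weights constant after $T$. They are Lipschitz and lie in $[\varepsilon,1]$.

For $t\le T$, every $g_i(x(t),t)$ has first coordinate $\max\{\partial_pf_i(x(t)),c(t)\}\ge c(t)$. For an index $i\le m$ with $i\le p(t)\le i+1$, we have $\nabla f_i(x(t))=(1/i,0)$ and $1/i\le c(t)$, so $g_i(x(t),t)=(c(t),0)$. Hence $\proj_{C_\alpha(x(t),t)}(0)=(c(t),0)=-\dot x(t)$. Thus $x$ solves \eqref{CP} on $[0,T]$, and Theorem~\ref{thm:exist} continues it beyond $T$.

Choosing $z=0$ in \eqref{merit} gives $u_0(x(T))\ge\gamma-\varepsilon$. Moreover, $\Lev(x_0)\subseteq\{\varphi_1\le m+1\}$, and for fixed $m$ this set lies within $O(\varepsilon)$ of the segment $[0,m+1]\times\{0\}$. Translate the example so that the midpoint of this segment is the origin. Then $R_0\le(m+1)/2+O(\varepsilon)$, and
\[
\frac{T\,u_0(x(T))}{2R_0^2}\ge\frac{m-1}{m+1}-O(\varepsilon).
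\]
It remains to take $\varepsilon$ small and to recall that $D\le2R_0$.
\end{proof}

For $m\ge4$ one may take $\beta>1/2$, so \eqref{rate} fails with $R=R_0$. Letting $m\to\infty$ shows that the bound of Theorem~\ref{thm:main} cannot be multiplied by any absolute constant smaller than $1$.

\end{document}
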